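\documentclass[pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Hi}{\widetilde H}
\newcommand{\Ui}{\widetilde U}
\newcommand{\Fwc}{F_{\rm wc}}
\newcommand{\Fave}{F_{\rm avg}}
\newcommand{\Fnom}{F_{\rm nom}}
\newcommand{\Flb}{F_{\rm lb}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}

\begin{document}

\title{The Exact Worst-Case Bound for Robust Quantum Gate Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kosut, Lidar and Rabitz bounded the fidelity of a nominally perfect quantum gate in terms of three numbers: bounds on the interaction-picture error Hamiltonian, on its time average, and on its deviation from that average. We determine the best possible worst-case bound in these three numbers, in closed form, for all of their values and for any finite-dimensional system and bath. When the system has dimension at least four, every nominally perfect control admits an error, in general time dependent, that attains the bound. If the time average vanishes and the error has norm at most $\Omega$ for a time $T$, the result is $F\ge\cos(\sqrt{\pi^2+T^2\Omega^2}-\pi)$ for $T\Omega\le\sqrt5\pi/2$, with equality already for one qubit.

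Two further results follow. First, when the deviation bound is at most $\sqrt5\pi/(2T)$, we prove a dimension-independent Frobenius-norm bound on the average fidelity, which addresses a problem left open by those authors. Second, if the first $n-1$ Dyson terms vanish and the integrated error norm is at most $\ell\le2n$, we determine the largest possible worst-case infidelity to within a factor $e^2n$. It is at most $2(e\ell/4n)^{2n}$, which is smaller than the Dyson remainder estimate by a factor exponential in $n$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The cost of fault tolerance depends steeply on the error of the physical gates, so gates are commonly designed to average out unwanted interactions. Averaging removes an error only to first order. To certify such a gate one must bound all the remaining orders, and must do so with little knowledge of the environment.

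Kosut, Lidar and Rabitz (KLR) gave a certificate of this kind~\cite{KLR}. Let $L$, $a$ and $D$ be the gate time multiplied by bounds on, respectively, the interaction-picture error Hamiltonian, its time average, and its deviation from the average. For a gate that is perfect in the absence of error, their Theorem~1 states that the worst-case and average fidelities are at least
\begin{equation}
\Flb=\max\Bigl(1-\tfrac12(e^{c}-1)^2,\,0\Bigr),\qquad c=a+\frac{LD}{4}.
\label{eq:KLR}
\end{equation}
They listed the tightness of this bound as a subject for future work. They also posed the problem of tightening their Frobenius-norm bound on the average fidelity, which came out weaker than the worst-case bound.

Our main result, Theorem~\ref{thm:main}, replaces Eq.~\eqref{eq:KLR} by the exact minimum of the worst-case fidelity over all errors compatible with $(L,a,D)$. The minimum is $\cos\Theta$, or zero if $\Theta\ge\pi/2$, where $\Theta$ is the larger eigenvalue of an explicit $2\times2$ matrix. For example, if $a\le L$ and $D^2\ge L^2-a^2$, then
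\begin{equation}
\Theta=\sqrt{\pi^2+2\pi a+L^2}-\pi .
\label{eq:regimeI}
\end{equation}
The assumptions are those of KLR: finite dimensions, bounded Hamiltonians and a perfect nominal gate. The input may be entangled with the bath. For $a=0$ and $D=L$, the certified infidelity falls by a factor that tends to $\pi^2/4$ for weak errors, and the range of a nontrivial certificate grows from $L<1.8776$ to $L<3.5124$. Since the new bound is attained, no analysis based on these three numbers alone can improve it.

Further improvement therefore needs further information, and we treat two kinds. Theorem~\ref{thm:frob} uses Frobenius norms to bound the average fidelity when $D\le\sqrt5\pi/2$. Theorem~\ref{thm:high} covers errors that are cancelled exactly to a higher order, and is optimal up to a factor linear in that order.

Sections~\ref{sec:model} and~\ref{sec:fid} fix the model and the fidelities. Section~\ref{sec:main} states the theorems, Sec.~\ref{sec:interp} compares them with earlier bounds, and Sec.~\ref{sec:opt} draws the consequence for pulse design. Section~\ref{sec:example} exhibits the extremal gate and Sec.~\ref{sec:conclude} concludes. The proofs are in the Appendices.

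Several earlier works are close to ours. General distance bounds for quantum evolutions appear in Refs.~\cite{LZK,Burgarth}, and the averaging analysis behind Eq.~\eqref{eq:KLR} began in Ref.~\cite{KBR}. Berberich \emph{et al.}~\cite{Berberich} proved a circuit version, which we improve in Sec.~\ref{sec:circuits}. O'Neil \emph{et al.}~\cite{ONeil} certify margins for a specified one-parameter perturbation. References~\cite{ZengDeng,Balada} bound the time needed to achieve first-order cancellation, whereas we bound the error that survives it. The case $a=0$ is an isoperimetric problem for closed curves, akin to the plate-ball problem~\cite{Jurdjevic} and to isoholonomic inequalities~\cite{Sonnerborn}.

Our tools also have a history. We work in the Floquet space of Shirley and Sambe~\cite{Shirley,Sambe}. Compressing an operator to $2\times2$ matrices is the idea of the quadratic numerical range~\cite{LMMT}, and the argument that keeps a spectral gap open is standard~\cite{Veselic}. For $a=0$, Eq.~\eqref{eq:regimeI} has the same form as the sharp spectral shift found by Kostrykin, Makarov and Motovilov~\cite{KMM} for off-diagonal perturbations. Our perturbation is not off-diagonal, since it couples the nonzero harmonics to one another. Theorem~\ref{thm:high} builds on the polynomial description of pulse sequences in Refs.~\cite{LYC,GSLW} and on the function in Kapteyn's inequality for Bessel functions~\cite{Watson}.

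\section{Uncertainty Modeling}
\label{sec:model}

We use the model of Ref.~\cite{KLR}, with $\hbar=1$. A system of dimension $d_S$ and a bath of dimension $d_B$, with $d=d_Sd_B<\infty$, evolve for $t\in[0,T]$ under
\begin{equation}
H(t)=\bigl(H_S(t)+H_S^{\rm coh}(t)\bigr)\otimes I_B+I_S\otimes H_B+H_{SB}.
\end{equation}
The controls enter through $H_S(t)$. The coherent error $H_S^{\rm coh}(t)$, the bath Hamiltonian $H_B$ and the coupling $H_{SB}$ are uncertain.

Let $U$, $U_S$ and $U_B$ be the propagators of $H$, $H_S$ and $H_B$, and put $U_0=U_S\otimes U_B$. The interaction-picture unitary $\Ui=U_0^\dagger U$ satisfies
\begin{equation}
\dot{\Ui}=-i\Hi(t)\Ui,\qquad \Ui(0)=I,\qquad
\Hi=U_0^\dagger\bigl(H_S^{\rm coh}\otimes I_B+H_{SB}\bigr)U_0 .
\label{eq:int}
\end{equation}
We assume that $\Hi(t)$ is bounded and measurable. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\avg{X}=T^{-1}\int_0^TX(t)\,dt$.

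\section{Fidelity}
\label{sec:fid}

For a target $W_S$ and a pure system-bath input $\psi$, the fidelity is
\begin{equation}
F(\psi)=\bigl|\langle\psi|(W_S\otimes U_B(T))^\dagger U(T)|\psi\rangle\bigr| .
\end{equation}
Its minimum over $\psi$ is $\Fwc$ and its Haar mean is $\Fave\ge\Fwc$. The nominal fidelity is $\Fnom=|\Tr(W_S^\dagger U_S(T))|/d_S$.

If $\Fnom=1$, then $F(\psi)=|\langle\psi|\Ui(T)|\psi\rangle|$. Write the eigenvalues of $\Ui(T)$ as $e^{-i\theta_j}$ with \emph{eigenphases} $\theta_j\in(-\pi,\pi]$. Bounding the modulus from below by the real part gives
\begin{equation}
\Fwc\ge\min_j\cos\theta_j,\qquad \Fave\ge\frac1d\sum_{j=1}^d\cos\theta_j .
\label{eq:phases}
\end{equation}
It is therefore enough to locate the eigenphases.

\section{Robust Performance Limit}
\label{sec:main}

\subsection{Uncertainty characterization}

Call an error \emph{admissible} if, for all $t$,
\begin{equation}
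T\|\Hi(t)\|\le L,\qquad T\|\avg{\Hi}\|\le a,\qquad T\|\Hi(t)-\avg{\Hi}\|\le D .
\label{eq:adm}
\end{equation}
In the notation of KLR, $L=T\Omega_{\rm unc}$, $a=T\Omega_{\rm avg}$ and $D=T\Omega^{\rm dev}_{\rm avg}$. They impose the first two bounds on sums of norms of the separate error terms, which implies Eq.~\eqref{eq:adm}. Our extremal errors consist of a single term, so they are admissible in either sense.

Replacing $a$ by $\min(a,L)$, and then $L$ by $\min(L,a+D)$, does not change the set defined by Eq.~\eqref{eq:adm}. We may thus assume
\begin{equation}
0\le a\le L\le a+D .
\label{eq:normal}
\end{equation}
Define
\begin{equation}
s=\min\bigl(D,\sqrt{L^2-a^2}\bigr),\qquad p=L-\frac{s^2}{L-a},
\label{eq:sp}
\end{equation}
with $p=-a$ if $L=a$. Finally, set
\begin{equation}
\Theta=\frac{a+p}{2}-\pi+\sqrt{\Bigl(\pi+\frac{a-p}{2}\Bigr)^2+s^2},\qquad
F_\star=\cos\min\bigl(\Theta,\tfrac\pi2\bigr).
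\label{eq:Theta}
\end{equation}

\begin{thm}[Exact robust performance limit]
\label{thm:main}
Let $(L,a,D)$ satisfy Eq.~\eqref{eq:normal}, and fix any control with $\Fnom=1$.
\begin{enumerate}
\item[(a)] Every admissible error gives $\Fave\ge\Fwc\ge F_\star$. If $\Theta<\pi$, all eigenphases of $\Ui(T)$ lie in $[-\Theta,\Theta]$.
\item[(b)] If $d_S\ge4$, some admissible coherent error $H_S^{\rm coh}(t)$, with $H_B=H_{SB}=0$, gives $\Fwc=F_\star$.
\item[(c)] If $D^2\ge L^2-a^2$, then (b) holds for all $d_S\ge2$. For $d_S=2$ the same error gives $\Fave\le F_\star+(d+1)^{-1/2}$, so in this regime $F_\star$ is also the best dimension-independent bound on $\Fave$.
\end{enumerate}
\end{thm}

In the regime of part (c) we have $p=-a$, and $\Theta$ reduces to Eq.~\eqref{eq:regimeI}. At the other extreme, $L=a+D$, it reduces to $\Theta=a+\sqrt{\pi^2+D^2}-\pi$.

For errors whose strength varies during the gate, the peak norm can be replaced by the integrated norm.

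\begin{cor}[Integrated form]
\label{cor:int}
Let $\Fnom=1$, $\int_0^T\|\Hi\|\,dt\le\ell$ and $T\|\avg{\Hi}\|\le a$. If
\begin{equation}
\Theta_{\rm int}=\sqrt{\pi^2+2\pi a+\ell^2}-\pi\le\frac\pi2,
\end{equation}
then all eigenphases lie in $[-\Theta_{\rm int},\Theta_{\rm int}]$, and $\Fwc\ge\cos\Theta_{\rm int}$.
\end{cor}

\subsection{Average fidelity}

An error that is strong on only a few states should have little effect on $\Fave$. To express this, define
\begin{equation}
a_{\rm F}=\frac{T}{\sqrt d}\,\|\avg{\Hi}\|_{\rm F},\qquad
D_{\rm F}=\frac{T}{\sqrt d}\,\bigl\langle\|\Hi-\avg{\Hi}\|_{\rm F}^2\bigr\rangle^{1/2}.
\end{equation}

\begin{thm}[Frobenius-norm bound]
\label{thm:frob}
Let $\Fnom=1$ and $T\|\Hi(t)-\avg{\Hi}\|\le D\le\sqrt5\pi/2$ for all $t$. Then
\begin{equation}
\Bigl(\frac1d\sum_j\theta_j^2\Bigr)^{1/2}\le\Theta_{\rm F}\equiv a_{\rm F}+\frac{D\,D_{\rm F}}{\pi+\sqrt{\pi^2+D^2}} .
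\label{eq:frob}
\end{equation}
Consequently $\|\Ui(T)-I\|_{\rm F}\le\sqrt d\,\Theta_{\rm F}$ and $\Fave\ge\cos\min(\Theta_{\rm F},\pi/2)$. For each such $D$, equality holds in Eq.~\eqref{eq:frob} for a qubit error with $a_{\rm F}=0$ and $D_{\rm F}=D$.
\end{thm}

\subsection{Higher-order cancellation}

The Dyson terms of $\Ui(T)$ are, up to phases,
\begin{equation}
\mathcal D_k=\int_{T>t_1>\dots>t_k>0}\Hi(t_1)\cdots\Hi(t_k)\,dt_1\cdots dt_k .
\end{equation}
The condition $\avg{\Hi}=0$ is $\mathcal D_1=0$. To treat longer runs of vanishing terms, let
\begin{equation}
\omega(z)=\frac{z\,e^{\sqrt{1-z^2}}}{1+\sqrt{1-z^2}},\qquad
\kappa_n(\ell)=\omega\Bigl(\frac{\ell}{2n}\Bigr)^n\le\Bigl(\frac{e\ell}{4n}\Bigr)^n\quad(0\le\ell\le2n).
\label{eq:omega}
\end{equation}
The inequality holds because $e^R/(1+R)\le e/2$ for $R\in[0,1]$.

\begin{thm}[Limit at every order]
\label{thm:high}
Let $n\ge2$ and $0<\ell\le2n$. Let $\mathcal E_n(\ell)$ be the supremum of $1-\Fwc$ over all finite dimensions and all gates with $\Fnom=1$, $\int_0^T\|\Hi\|\,dt\le\ell$ and $\mathcal D_1=\dots=\mathcal D_{n-1}=0$. Every such gate obeys $\|\Ui(T)-I\|\le2\kappa_n(\ell)$, and
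\begin{equation}
\frac{2\kappa_n(\ell)^2}{e^2n}\le2J_n(\ell/2)^2\le\mathcal E_n(\ell)\le2\kappa_n(\ell)^2,
\end{equation}
where $J_n$ is the Bessel function. The lower bounds hold already for a single qubit.
\end{thm}

\subsection{Sketch of proof}

After time is rescaled to $[0,1]$, each eigenphase is an eigenvalue of the Floquet operator $-i\partial_\tau+T\Hi$ on periodic functions. The unperturbed spectrum is $2\pi\mathbb Z$. A function with only nonpositive frequencies is a constant plus a part on which $-i\partial_\tau\le-2\pi$. On the plane spanned by these two parts, the three uncertainty bounds constrain a $2\times2$ matrix, and the resulting optimization has the exact value $\Theta$. A mirror estimate for positive frequencies shows that the interval $(\Theta,2\pi-\Theta)$ contains no eigenvalue. The optimal matrix is realized by a rotating field, which proves sharpness (Appendix~\ref{app:main}).

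Theorem~\ref{thm:frob} follows by estimating each Floquet eigenfunction separately and summing (Appendix~\ref{app:frob}). For Theorem~\ref{thm:high} we regard the error as an entire function of the coupling strength and apply the maximum principle (Appendix~\ref{app:high}).

\section{Interpretations}
\label{sec:interp}

\subsection{Comparison with the averaging bound}

Appendix~\ref{app:main} shows that $|p|\le a\le\Theta$ and $(\Theta-a)(\Theta-p+2\pi)=s^2$. Hence
\begin{equation}
\Theta\le a+\frac{\min(D^2,\,L^2-a^2)}{2\pi}\le a+\frac{LD}{2\pi}\le c .
\label{eq:compare}
\end{equation}
Since $1-F_\star\le\Theta^2/2$ and $c<e^c-1$ for $c>0$, we have $F_\star>\Flb$ whenever $0<\Flb<1$. The two bounds agree to leading order when the errors are weak and $a$ dominates $c$. They differ at leading order for gates that cancel the average; see Table~\ref{tab}.

\begin{table}[h]
\begin{tabular}{|c||c|c|c|c|c|}
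\hline
$L$ & $0.15$ & $0.3$ & $1$ & $1.8776$ & $3$\\
\hline\hline
$1-\Flb$ & $1.59\times10^{-5}$ & $2.59\times10^{-4}$ & $4.03\times10^{-2}$ & $1.00$ & $1$\\
\hline
$1-F_\star$ & $6.40\times10^{-6}$ & $1.02\times10^{-4}$ & $1.20\times10^{-2}$ & $0.131$ & $0.640$\\
\hline
\end{tabular}
\caption{The KLR bound and the exact worst-case infidelity for $a=0$ and $D=L$.}
\label{tab}
\end{table}

In the regime of Eq.~\eqref{eq:regimeI}, a fidelity $\cos\theta_0$ with $0\le\theta_0<\pi/2$ is guaranteed if and only if
\begin{equation}
L^2+2\pi a\le\theta_0(\theta_0+2\pi).
\label{eq:budget}
\end{equation}
For a $25$~ns gate with $a=0$ and a target infidelity of $10^{-4}$, the tolerable $\Omega_{\rm unc}/2\pi$ is $1.90$~MHz, compared with $1.51$~MHz from Eq.~\eqref{eq:KLR}. A particular device may of course do better than $F_\star$. Sharpness says that the three numbers alone cannot certify this.

\subsection{Average fidelity and higher orders}

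For an admissible error, $a_{\rm F}\le a$ and $D_{\rm F}\le\min(D,L)$, so $\Theta_{\rm F}\le c$. Within its range, Theorem~\ref{thm:frob} is thus never weaker than Eq.~\eqref{eq:KLR}, unlike the Frobenius-norm bound in Appendix~B of Ref.~\cite{KLR}. It can be much stronger. If $\avg{\Hi}=0$ and $\Hi(t)$ always has rank at most $r$, then $D_{\rm F}^2\le rD^2/d$, and
\begin{equation}
1-\Fave\le\frac{r}{2d}\bigl(\sqrt{\pi^2+D^2}-\pi\bigr)^2 .
\end{equation}

Under the hypotheses of Theorem~\ref{thm:high}, the remainder of the Dyson series gives $\|\Ui(T)-I\|\le\ell^n/n!$. Since $n!\le e\sqrt n\,(n/e)^n$, our bound $2\kappa_n(\ell)$ is at most $2e\sqrt n\,4^{-n}$ times this estimate. The lower bound in the theorem shows that the base $4$ cannot be increased.

\subsection{Circuits}
\label{sec:circuits}

Consider $N$ ideal gates $\bar U_j$, implemented as $\bar U_je^{-iE_j}$ with $E_j$ Hermitian. Put $\bar V_j=\bar U_{j-1}\cdots\bar U_1$ and $G_j=\bar V_j^\dagger E_j\bar V_j$. Suppose that $\|E_j\|\le\delta$ and $\|\sum_jG_j\|\le N\gamma\delta$. The error of the whole circuit is $\Ui=e^{-iG_N}\cdots e^{-iG_1}$. Theorem~2.1 of Ref.~\cite{Berberich} gives, in terms of these parameters,
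\begin{equation}
1-|\Tr\Ui/d|^2\le\bigl(N\gamma\delta+\tfrac12N(N-1)\delta^2\bigr)^2 .
\label{eq:Berb}
\end{equation}
The product $\Ui$ is generated by a piecewise-constant Hamiltonian, so Corollary~\ref{cor:int} applies with $\ell=N\delta$ and $a=N\gamma\delta$. When $\Theta_{\rm int}\le\pi/2$, it gives
\begin{equation}
1-|\Tr\Ui/d|^2\le\sin^2\Theta_{\rm int}\le\Bigl(N\gamma\delta+\frac{N^2\delta^2}{2\pi}\Bigr)^2,
\end{equation}
and the same bound holds for $1-\Fwc^2$. This improves Eq.~\eqref{eq:Berb} for every $N\ge2$. For $\gamma=0$ the gain is at least $\pi^2(1-1/N)^2$. Reference~\cite{Berberich} also has a bound in terms of the individual commutators $[G_j,G_k]$, which uses more information and can be smaller for a particular circuit.

\section{Robust Optimization}
\label{sec:opt}

A numerically optimized pulse is not nominally perfect. Suppose the eigenvalues of $W_S^\dagger U_S(T)$ lie on an arc of half-width $\theta_{\rm nom}$, and that $\theta_{\rm nom}+\Theta\le\pi/2$. In the Fubini--Study distance $\arccos|\langle\phi|\psi\rangle|$, the unitary $\Ui(T)$ moves any state by at most $\Theta$, and $W_S^\dagger U_S(T)\otimes I_B$ moves it by at most $\theta_{\rm nom}$. The triangle inequality gives
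\begin{equation}
\Fwc\ge\cos(\theta_{\rm nom}+\Theta).
\end{equation}
The nominal error and the averaged error can therefore be combined in the single objective $\theta_{\rm nom}+\Theta$. It contains no adjustable weight, and any value below $\pi/2$ is a certificate.

\section{Example: The Extremal Gate}
\label{sec:example}

The limit is reached by time-independent Hamiltonians. Let
\begin{equation}
h=\mat{a&s\\ s&p},\qquad Y=\mat{0&0\\0&-2\pi},
\label{eq:hY}
\end{equation}
so that $\Theta$ is the larger eigenvalue of $h+Y$. Suppose $\Theta\le\pi/2$, and on two qubits take
\begin{equation}
H_S=\frac1T\,\sigma_z\otimes Y,\qquad H_S^{\rm coh}=\frac1T\,\sigma_z\otimes h .
\label{eq:example}
\end{equation}
The nominal gate is the identity. The actual gate is $e^{-i\sigma_z\otimes(h+Y)}$, which has the eigenvalues $e^{\pm i\Theta}$. An equal superposition of the two eigenvectors has fidelity $\cos\Theta$. Admissibility is checked in Appendix~\ref{app:main}.

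For $a=0$ and $D=L$ the example reduces to one qubit with a static error $(L/T)\sigma_x$, protected by a uniform $2\pi$ rotation about $z$. This elementary decoupling pulse has the largest worst-case error among all gates with the same $L$ and vanishing average, in every dimension.

\section{Concluding Remarks and Outlook}
\label{sec:conclude}

Theorem~\ref{thm:main} settles the worst-case problem for the uncertainty set of Eq.~\eqref{eq:adm}. Neither a large bath nor a complicated time dependence can do more harm than a rotating field on two qubits. Several questions remain.
\begin{itemize}
\item For $n\ge3$, we know $\mathcal E_n(\ell)$ only to within a factor $e^2n$.
\item For a fixed control and errors restricted to be static, the minimum fidelity may exceed $F_\star$. The error in Theorem~\ref{thm:main}(b) is adapted to the control.
\item We have not shown that Theorem~\ref{thm:frob} is sharp for general $(a_{\rm F},D_{\rm F})$.
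\item Unbounded couplings, such as those to bosonic baths, are not covered.
\end{itemize}

\appendix

\section{Proof of the Exact Limit}
\label{app:main}

\subsection{A $2\times2$ inequality}

We first record the properties of $h$ in Eq.~\eqref{eq:hY}. By Eq.~\eqref{eq:normal}, $L-a\le s\le\sqrt{L^2-a^2}$, and hence $-a\le p\le a$. Since $(L-a)(L-p)=s^2$, the eigenvalues of $h$ are $L$ and $a+p-L\in[-L,L]$. Thus $\|h\|=L$. As $\Theta$ is the larger eigenvalue of $h+Y$ and $Y\le0$,
\begin{equation}
a\le\Theta\le L,\qquad(\Theta-a)(\Theta-p+2\pi)=s^2 .
\label{eq:char}
\end{equation}

\begin{lem}
\label{lem:two}
Let $m=\mat{\alpha&\sigma\\ \bar\sigma&\rho}$ be Hermitian, with $\|m\|\le L$, $\alpha\le a$ and $|\sigma|\le D$. Then $m+Y\le\Theta I$.
\end{lem}

\begin{proof}
If $L=a$, then $\Theta=L$ and the claim is immediate. Otherwise $s>0$, so $\Theta>a$ by Eq.~\eqref{eq:char}. Put $x_0=L-a$ and $\nu=L-\Theta$, so that $0\le\nu<x_0$. Using $L-p=s^2/x_0$, Eq.~\eqref{eq:char} becomes
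\begin{equation}
(x_0-\nu)(2\pi-\nu)=\nu s^2/x_0 .
\label{eq:nu}
\end{equation}
In particular $2\pi-\nu\ge0$.

Put $x=L-\alpha\ge x_0$ and $y=L-\rho$. From $m\le LI$ we get $y\ge|\sigma|^2/x$. The first column of $m$ has norm at most $L$, so $|\sigma|^2\le L^2-\alpha^2=x(2L-x)$. Together with $|\sigma|\le D$, this gives
\begin{equation}
\frac{|\sigma|^2}{x}\le\min\Bigl(\frac{D^2}{x_0},\,2L-x_0\Bigr)=\frac{s^2}{x_0}.
\end{equation}
The upper-left entry of $\Theta I-m-Y$ is $x-\nu>0$. Its determinant is
\begin{equation}
(x-\nu)(y+2\pi-\nu)-|\sigma|^2\ge(x-\nu)(2\pi-\nu)-\nu\frac{|\sigma|^2}{x}
\ge(x_0-\nu)(2\pi-\nu)-\nu\frac{s^2}{x_0}=0 .
\end{equation}
The matrix is therefore positive semidefinite.
\end{proof}

\subsection{The Floquet gap}

For $\tau\in[0,1]$ let $G(\tau)=T\Hi(T\tau)$, $A=\int_0^1G\,d\tau$ and $V=G-A$. Then $\|G(\tau)\|\le L$, $\|A\|\le a$ and $\|V(\tau)\|\le D$. These act by multiplication on $L^2([0,1];\mathbb C^d)$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|_2$. Let $P=-i\partial_\tau$ with periodic boundary conditions. It equals $2\pi k$ on the $k$th Fourier mode, which consists of the functions $e^{2\pi ik\tau}v$ with $v\in\mathbb C^d$.

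Suppose $\Ui(T)\psi=e^{-i\theta}\psi$ with $\theta$ real and $\psi$ a unit vector. Then $f(\tau)=e^{i\theta\tau}\Ui(T\tau)\psi$ is Lipschitz and periodic, so it lies in the domain of $P$, and
\begin{equation}
(P+G)f=\theta f,\qquad\|f\|_2=1 .
\label{eq:floquet}
\end{equation}

\begin{lem}
\label{lem:gap}
If $\Theta<\pi$, then $\Ui(T)$ has no eigenvalue $e^{-i\theta}$ with $\Theta<\theta<2\pi-\Theta$.
\end{lem}

\begin{proof}
Let $g$ be in the domain of $P$ and contain only modes $k\le0$. Write $g=c_0e_0+c_1e_1$, where $e_0$ is a constant unit vector and $e_1$ is a unit vector with modes $k\le-1$. (If a component vanishes, choose any such unit vector.) Then $\ip{g}{Pg}\le-2\pi|c_1|^2$.

The matrix $m_{ij}=\ip{e_i}{Ge_j}$ has norm at most $L$, and $m_{00}=\ip{e_0}{Ae_0}\le a$. Since $Ae_0$ is constant, it is orthogonal to $e_1$, so $|m_{01}|=|\ip{e_0}{Ve_1}|\le D$. Lemma~\ref{lem:two} gives
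\begin{equation}
\ip{g}{(P+G)g}\le\Theta\|g\|_2^2\qquad(\text{modes }k\le0).
\label{eq:neg}
\end{equation}
The same argument for $-P$ and $-G$ gives $\ip{g}{(P+G)g}\ge-\Theta\|g\|_2^2$ when $g$ has modes $k\ge0$. Multiplication by $e^{2\pi i\tau}$ commutes with $G$ and shifts $P$ by $2\pi$. Hence
\begin{equation}
\ip{g}{(P+G)g}\ge(2\pi-\Theta)\|g\|_2^2\qquad(\text{modes }k\ge1).
\label{eq:pos}
\end{equation}

Suppose now that Eq.~\eqref{eq:floquet} holds with $\Theta<\theta<2\pi-\Theta$. Split $f=f_-+f_+$ into the modes $k\le0$ and $k\ge1$, and let $K=P+G-\theta$. As $K$ is symmetric, the cross terms cancel in the real part, and
\begin{align}
0=\re\ip{f_+-f_-}{Kf}&=\ip{f_+}{Kf_+}-\ip{f_-}{Kf_-}\nonumber\\
&\ge(2\pi-\Theta-\theta)\|f_+\|_2^2+(\theta-\Theta)\|f_-\|_2^2>0 .
\end{align}
This is a contradiction.
\end{proof}

Lemma~\ref{lem:gap} and Eq.~\eqref{eq:phases} prove Theorem~\ref{thm:main}(a). For $\Theta\ge\pi/2$ the fidelity bound is trivial.

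\subsection{Attainment}

Assume first that $\Theta\le\pi/2$. Let
\begin{equation}
G_1(\tau)=e^{iY\tau}he^{-iY\tau}=\mat{a&se^{2\pi i\tau}\\ se^{-2\pi i\tau}&p}.
\end{equation}
Its norm is $L$. Its average is $\diag(a,p)$, of norm $a$, and its deviation from the average has norm $s\le D$. Its propagator is $e^{iY\tau}e^{-i(h+Y)\tau}$, which equals $e^{-i(h+Y)}$ at $\tau=1$.

The Hamiltonian $G_2=G_1\oplus(-\overline{G_1})$, where the bar denotes entrywise conjugation, has the same three norms. It is the rescaled interaction-picture Hamiltonian of Eq.~\eqref{eq:example}. Its final propagator $e^{-i(h+Y)}\oplus e^{i(h+Y)}$ has orthogonal eigenvectors with eigenvalues $e^{\pm i\Theta}$.

Given any control with $\Fnom=1$ and $d_S\ge4$, extend $G_2$ by zero to dimension $d_S$ and set
\begin{equation}
H_S^{\rm coh}(t)=T^{-1}U_S(t)\,G_2(t/T)\,U_S(t)^\dagger,\qquad H_B=H_{SB}=0 .
\end{equation}
Then $T\Hi(T\tau)=G_2(\tau)\otimes I_B$, so the error is admissible. The equal superposition of the two eigenvectors, tensored with any bath state, has fidelity $\cos\Theta$. With part (a), this gives $\Fwc=F_\star$.

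If $\Theta>\pi/2$, replace $h$ by $\lambda h$ with $0\le\lambda\le1$, which preserves admissibility. The larger eigenvalue of $\lambda h+Y$ varies continuously from $0$ to $\Theta$. Choosing $\lambda$ so that it equals $\pi/2$ gives $\Fwc=0$. This proves (b).

If $D^2\ge L^2-a^2$, then $p=-a$ and $\Tr(\lambda h+Y)=-2\pi$. The final propagator of $\lambda G_1$ alone then has both eigenvalues $e^{\pm i\theta}$, where $\theta=\min(\Theta,\pi/2)$ and $\lambda=1$ if $\Theta\le\pi/2$. Two system dimensions therefore suffice. For $d_S=2$ we have $\Ui(T)=\cos\theta\,I-i\sin\theta\,Z$ with $Z$ Hermitian, $Z^2=I$ and $\Tr Z=0$. The Haar mean of $\langle\psi|Z|\psi\rangle^2$ is $1/(d+1)$, so $\Fave\le\cos\theta+(d+1)^{-1/2}$. This proves (c). \qed

\subsection{Proof of Corollary~\ref{cor:int}}

For $\epsilon>0$ let $\ell_\epsilon=\int_0^T(\|\Hi\|+\epsilon)\,dt$, and change time to $\tau(t)=\ell_\epsilon^{-1}\int_0^t(\|\Hi\|+\epsilon)\,dt'$. The new Hamiltonian on $[0,1]$ is $\ell_\epsilon\Hi/(\|\Hi\|+\epsilon)$. It has the same integral and the same final propagator as $\Hi$. It is admissible for $(\ell_\epsilon,a_0,2\ell_\epsilon)$, where $a_0=T\|\avg{\Hi}\|\le\min(a,\ell_\epsilon)$. This triple lies in the regime of Eq.~\eqref{eq:regimeI}. Apply Lemma~\ref{lem:gap} for small $\epsilon$, and let $\epsilon\to0$. \qed

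\section{Proof of the Frobenius-Norm Bound}
\label{app:frob}

We keep the notation of Appendix~\ref{app:main}. Let $U_V(\tau)$ be the propagator of $V$, and put $\Theta_0=\sqrt{\pi^2+D^2}-\pi$. Then
\begin{equation}
\Theta_0(\Theta_0+2\pi)=D^2,\qquad\Theta_0\le\min(D,\pi/2).
\end{equation}
Since $V$ has zero average, Lemma~\ref{lem:gap} for the triple $(D,0,D)$ places the eigenphases of $U_V(1)$ in $[-\Theta_0,\Theta_0]$.

\begin{lem}
\label{lem:each}
Let $0<D\le\sqrt5\pi/2$. If $(P+V)f=\theta f$ with $\|f\|_2=1$ and $|\theta|\le\Theta_0$, then $|\theta|\le(\Theta_0/D)\|Vf\|_2$.
\end{lem}

\begin{proof}
Assume $\theta\ne0$. Write $f=f_0+f_\perp$, with $f_0$ constant and $f_\perp$ of mean zero, and let $\eta=\|f_\perp\|_2^2$. Since $\ip{f_0}{Vf_0}=0$, pairing the eigenvalue equation with $f_0$ gives
\begin{equation}
\ip{f_0}{Vf_\perp}=\theta(1-\eta).
\label{eq:pair}
\end{equation}
In particular $\eta>0$. Define $q=\ip{f_\perp}{Vf_\perp}/\eta$ and $\sigma^2=\theta^2(1-\eta)/\eta$, so that $\eta=\theta^2/(\theta^2+\sigma^2)$.

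If $f_0\ne0$, the compression of $V$ to the span of $f_0$ and $f_\perp$ has diagonal $(0,q)$, off-diagonal entries of modulus $|\sigma|$, and norm at most $D$. Hence
\begin{equation}
\sigma^2\le D(D-|q|)\le D^2 .
\end{equation}
This also holds if $f_0=0$, since then $\sigma=0$. As $|\theta|\le D$, it follows that $\theta q\ge-(D^2-\sigma^2)$.

Next use $Vf=(\theta-P)f$ and $\ip{f}{Pf}=\theta-\ip{f}{Vf}$. By Eq.~\eqref{eq:pair}, $\ip{f}{Vf}=2\theta(1-\eta)+q\eta$. Also $\|Pf\|_2^2\ge4\pi^2\eta$. Therefore
\begin{equation}
\|Vf\|_2^2=\|Pf\|_2^2+2\theta\ip{f}{Vf}-\theta^2\ge3\theta^2+\eta\,(4\pi^2-4\theta^2+2\theta q).
\end{equation}
Inserting the expression for $\eta$ and the bound on $\theta q$ yields
\begin{equation}
\frac{\|Vf\|_2^2}{\theta^2}\ge5+\frac{4\pi^2-6\theta^2-2D^2}{\theta^2+\sigma^2}
\ge5+\frac{4\pi^2-6\Theta_0^2-2D^2}{\Theta_0^2+D^2}.
\end{equation}
The second step is valid because the last numerator is nonnegative, by $\Theta_0\le\pi/2$ and $D^2\le5\pi^2/4$. Finally,
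\begin{equation}
4\pi^2-\Theta_0^2+3D^2=D^2+(\Theta_0+2\pi)^2=\frac{D^2}{\Theta_0^2}\,(\Theta_0^2+D^2),
\end{equation}
so the right-hand side equals $D^2/\Theta_0^2$.
\end{proof}

Let $\psi_j$ be an orthonormal eigenbasis of $U_V(1)$ with eigenphases $\vartheta_j$, and let $f_j(\tau)=e^{i\vartheta_j\tau}U_V(\tau)\psi_j$. For each $\tau$ these vectors form an orthonormal basis of $\mathbb C^d$. Hence $\sum_j\|Vf_j\|_2^2=\int_0^1\|V\|_{\rm F}^2\,d\tau=dD_{\rm F}^2$. Lemma~\ref{lem:each} gives
\begin{equation}
\Bigl(\sum_j\vartheta_j^2\Bigr)^{1/2}\le\frac{\sqrt d\,D\,D_{\rm F}}{\pi+\sqrt{\pi^2+D^2}},
\end{equation}
and this is trivially true for $D=0$ as well.

The Frobenius norm defines a bi-invariant Riemannian metric on the unitary group, in which the distance from $I$ to a unitary is the Euclidean norm of its vector of eigenphases. The path $U_V(\tau)^\dagger\Ui(T\tau)$ starts at $I$ and has derivative $-iU_V^\dagger A\Ui$. Its length is thus $\|A\|_{\rm F}=\sqrt d\,a_{\rm F}$. The triangle inequality now proves Eq.~\eqref{eq:frob}.

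The bound on $\|\Ui(T)-I\|_{\rm F}$ follows from $|e^{-i\theta}-1|\le|\theta|$. The function $x\mapsto\cos\sqrt x$ is convex and decreasing on $[0,\pi^2]$, so Eq.~\eqref{eq:phases} and Jensen's inequality give the bound on $\Fave$. For $G_1$ with $a=0$ and $L=D$, we have $a_{\rm F}=0$, $D_{\rm F}=D$ and eigenphases $\pm\Theta_0$, which gives equality in Eq.~\eqref{eq:frob}. \qed

\section{Proof of the Higher-Order Limit}
\label{app:high}

\subsection{Upper bound}

For $\lambda\in\mathbb C$ let $U_\lambda$ be the final propagator of $\lambda\Hi$. Both $U_\lambda$ and $U_\lambda^{-1}$ are entire in $\lambda$. Any solution of $\dot x=-i\lambda\Hi x$ obeys $\frac{d}{dt}\|x\|^2=2\im\lambda\,\langle x|\Hi|x\rangle$, so $\|U_\lambda^{\pm1}\|\le e^{\ell|\im\lambda|}$. By hypothesis, $U_\lambda^{\pm1}=I+O(\lambda^n)$.

For a unit vector $\psi$ define
\begin{equation}
w(z)=\tfrac14\langle\psi|(U_\lambda^{-1}-I)(U_\lambda-I)|\psi\rangle
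=\tfrac14\langle\psi|2I-U_\lambda-U_\lambda^{-1}|\psi\rangle,\qquad\lambda=\frac{2nz}{\ell}.
\end{equation}
The first form shows that $w$ vanishes to order at least $2n$ at the origin. The second shows that $|w(z)|\le e^{2n|\im z|}$.

Let $\mathcal S$ be the complex plane with the rays $(-\infty,-1]$ and $[1,\infty)$ removed. On $\mathcal S$ take the branch $R=\sqrt{1-z^2}$ with $\re R>0$. Then $\omega=ze^R/(1+R)$ is holomorphic on $\mathcal S$, and its only zero is a simple one at the origin. On both sides of the rays, $R$ is imaginary and $|1+R|=|z|$, so $|\omega|=1$. Moreover,
\begin{equation}
2(\re R)^2=|1-z^2|+\re(1-z^2)\ge|z|^2-\re z^2=2(\im z)^2 .
\end{equation}
Thus $|\omega(z)|\ge Ce^{|\im z|}$ for $|z|\ge1/2$, with a constant $C>0$.

It follows that $w/\omega^{2n}$ is bounded and holomorphic on $\mathcal S$, with modulus at most $1$ at every finite boundary point. By the Phragm\'en--Lindel\"of principle, its modulus is at most $1$ throughout. At $z=\ell/2n$, using continuity if $\ell=2n$, we obtain
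\begin{equation}
\tfrac14\|(\Ui(T)-I)\psi\|^2=w(\ell/2n)\le\kappa_n(\ell)^2 .
\end{equation}
Since $F(\psi)\ge\re\langle\psi|\Ui(T)|\psi\rangle=1-2w(\ell/2n)$, both upper bounds follow.

\subsection{Lower bound}

We use the following result of quantum signal processing~\cite{LYC}, in the form given by Theorems~3 and~5 of the arXiv version of Ref.~\cite{GSLW}. Let $N$ be even, and let $g$ be a real even polynomial of degree at most $N$ with $|g|\le1$ on $[-1,1]$. Then there are real phases $\phi_0,\dots,\phi_N$ such that
\begin{equation}
\Pi(\beta)=e^{i\phi_0\sigma_z}\prod_{k=1}^N\bigl(e^{i\beta\sigma_x}e^{i\phi_k\sigma_z}\bigr)
\quad\text{satisfies}\quad\tfrac12\Tr\Pi(\beta)=g(\cos\beta).
\end{equation}

For an integer $j\ge n$ define
\begin{equation}
q_j(\beta)=\frac1{2\pi}\int_0^{2\pi}(\cos\beta+i\sin\beta\sin\varphi)^j\,e^{-in\varphi}\,d\varphi .
\end{equation}
Clearly $|q_j|\le1$ for real $\beta$. Expand the power and use $i\sin\varphi=(e^{i\varphi}-e^{-i\varphi})/2$. This shows that $q_j$ is a real combination of the terms $\cos^{j-k}\!\beta\,\sin^k\!\beta$ with $k\ge n$ and $k\equiv n\pmod2$. Therefore $q_j=O(\beta^n)$, and $1-2q_j(\beta)^2=g(\cos\beta)$ for a polynomial $g$ of the required kind with $N=2j$.

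Since $\Pi(\beta)\in{\rm SU}(2)$,
\begin{equation}
\|\Pi(\beta)-I\|^2=2-2g(\cos\beta)=4q_j(\beta)^2=O(\beta^{2n}).
\end{equation}
In particular $\Pi(0)=I$. Moving the $z$ rotations through the product then gives
\begin{equation}
\Pi(\beta)=e^{-i\beta X_N}\cdots e^{-i\beta X_1},
\end{equation}
where each $X_k$ is unitarily equivalent to $\sigma_x$ and independent of $\beta$. Let $\Hi(t)=(\ell/T)X_k$ on the $k$th of $N$ equal time intervals. As in Appendix~\ref{app:main}, this $\Hi$ is realized by a coherent error on one qubit.

Then $\int_0^T\|\Hi\|\,dt=\ell$ and $U_\lambda=\Pi(\lambda\ell/N)=I+O(\lambda^n)$, so $\mathcal D_1=\dots=\mathcal D_{n-1}=0$. The worst-case fidelity of an ${\rm SU}(2)$ matrix is half the modulus of its trace, so $\Fwc=|1-2q_j(\ell/2j)^2|$. As $j\to\infty$,
\begin{equation}
q_j(\ell/2j)\to\frac1{2\pi}\int_0^{2\pi}e^{i(\ell/2)\sin\varphi-in\varphi}\,d\varphi=J_n(\ell/2).
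\end{equation}
The identity $J_0^2+2\sum_{k\ge1}J_k^2=1$ gives $2J_n^2\le1$. Hence $\mathcal E_n(\ell)\ge2J_n(\ell/2)^2$.

It remains to compare $J_n$ with $\omega^n$. The comparison is of a classical kind (cf.\ Ch.~8 of Ref.~\cite{Watson}), and we include the short argument. For $0<x<n$ put
\begin{equation}
\xi=\sqrt{n^2-x^2},\qquad u(x)=\omega(x/n)^n,\qquad W=xJ_n'-\xi J_n .
\end{equation}
Direct differentiation gives $xu'=\xi u$, and Bessel's equation reads $x(xJ_n')'=\xi^2J_n$. Together these give $(uW)'=-\xi'uJ_n$, which is nonnegative because $J_n>0$ on $(0,n]$. Since $uW\to0$ as $x\to0$, we have $W\ge0$, and so $(J_n/u)'=W/(xu)\ge0$. Therefore, for $0<x\le n$,
\begin{equation}
\frac{J_n(x)}{u(x)}\ge\lim_{x\to0}\frac{J_n(x)}{u(x)}=\frac{n^n}{e^n\,n!}\ge\frac1{e\sqrt n}.
\end{equation}
Taking $x=\ell/2$ completes the proof of Theorem~\ref{thm:high}. \qed

\begin{thebibliography}{99}
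\bibitem{KLR} R. L. Kosut, D. A. Lidar, and H. Rabitz, A fundamental bound for robust quantum gate control, arXiv:2507.01215 (2025).
\bibitem{LZK} D. A. Lidar, P. Zanardi, and K. Khodjasteh, Distance bounds on quantum dynamics, Phys. Rev. A \textbf{78}, 012308 (2008).
\bibitem{Burgarth} D. Burgarth, P. Facchi, G. Gramegna, and K. Yuasa, One bound to rule them all: from Adiabatic to Zeno, Quantum \textbf{6}, 737 (2022).
\bibitem{KBR} R. L. Kosut, G. Bhole, and H. Rabitz, Robust quantum control: Analysis \& synthesis via averaging, arXiv:2208.14193 (2022).
\bibitem{Berberich} J. Berberich, T. Fellner, R. L. Kosut, and C. Holm, Robustness of quantum algorithms: Worst-case fidelity bounds and implications for design, arXiv:2509.08481 (2025).
\bibitem{ONeil} S. P. O'Neil, F. C. Langbein, C. A. Weidner, E. A. Jonckheere, and S. Schirmer, Fidelity-based robustness margins for quantum control, arXiv:2608.03698 (2026).
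\bibitem{ZengDeng} J. Zeng and X.-H. Deng, Fundamental costs of noise-robust quantum control: Speed limits and complexity, arXiv:2510.07183 (2025).
\bibitem{Balada} L. Balada Gaggioli, Time-optimal robust quantum control for partially known errors, arXiv:2610.21596 (2026).
\bibitem{Jurdjevic} V. Jurdjevic, The geometry of the plate-ball problem, Arch. Ration. Mech. Anal. \textbf{124}, 305 (1993).
\bibitem{Sonnerborn} O. S\"onnerborn, Isoholonomic inequalities and speed limits for cyclic quantum systems, arXiv:2506.10215 (2025).
\bibitem{Shirley} J. H. Shirley, Solution of the Schr\"odinger equation with a Hamiltonian periodic in time, Phys. Rev. \textbf{138}, B979 (1965).
\bibitem{Sambe} H. Sambe, Steady states and quasienergies of a quantum-mechanical system in an oscillating field, Phys. Rev. A \textbf{7}, 2203 (1973).
\bibitem{LMMT} H. Langer, A. Markus, V. Matsaev, and C. Tretter, A new concept for block operator matrices: the quadratic numerical range, Linear Algebra Appl. \textbf{330}, 89 (2001).
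\bibitem{Veselic} K. Veseli\'c, Spectral perturbation bounds for selfadjoint operators, arXiv:0704.0872 (2007).
\bibitem{KMM} V. Kostrykin, K. A. Makarov, and A. K. Motovilov, Perturbation of spectra and spectral subspaces, Trans. Amer. Math. Soc. \textbf{359}, 77 (2007); arXiv:math/0306025.
\bibitem{LYC} G. H. Low, T. J. Yoder, and I. L. Chuang, Methodology of resonant equiangular composite quantum gates, Phys. Rev. X \textbf{6}, 041067 (2016).
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, in \emph{Proc. 51st ACM Symposium on Theory of Computing} (2019), p. 193; arXiv:1806.01838.
\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. (Cambridge University Press, 1944).
\end{thebibliography}

\end{document}
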